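# A PATCHING ALGORITHM FOR COMPUTING A B-STATIONARY POINT IN THE DISTRIBUTED CONTROL OF PARABOLIC VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fukushima and Tseng reach B-stationary points of a program with finitely many linear complementarity constraints by identifying the active set under an error bound. We treat a continuum of such constraints, namely the parabolic obstacle problem and, more generally, the heat equation with any monotone nonlinearity that can be approximated by Lipschitz ones. The control is distributed and unconstrained. The objective is smooth and bounded below, and its state gradient satisfies an integrability condition. We give a deterministic algorithm that uses an exact state solver as a black box and identifies no active set. After polynomially many solves and integrations, it returns a control satisfying an approximate local optimality inequality whose constants do not depend on the nonlinearity. Every cluster point of its outputs is B-stationary, and cluster points exist when the control cost is quadratic. No error bound, strict complementarity, or differentiability of the state map is assumed.

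**Key words.** MPEC, B-stationary point, parabolic obstacle problem, monotone nonlinearity, complexity

**AMS subject classifications.** 49J40, 49M37, 65K05, 90C33

**1. Introduction.** Let $X=\mathbb R^N/\mathbb Z^N$ with $N\ge1$, let $Z=(0,T)\times X$, and let $L=\partial_t-\Delta$. We consider the following mathematical program with equilibrium constraints (MPEC):

$$
\begin{aligned}
&\text{minimize}&& f(y,u)\quad\text{over } y,u\in L^2(Z)\\
&\text{subject to}&& Ly+\beta(t,x,y)\ni u,\qquad y(0)=y_0,
\end{aligned}\tag{1}
$$

where $f$ has a Lipschitz gradient and $\beta(t,x,\cdot)$ is a monotone graph. Dirichlet conditions on a subdomain can be built into $\beta$; see Section 3. We write $S(u)$ for the state and $F(u)=f(S(u),u)$. If $\beta$ is the normal cone to $[\psi(x),\infty)$, the constraint is the parabolic obstacle problem

$$
y-\psi\ge0,\qquad Ly-u\ge0,\qquad (y-\psi)(Ly-u)=0, \tag{2}
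$$

which has one linear complementarity constraint at each point of $Z$. A control $u$ is *B-stationary* if $\nabla f(S(u),u)$ is nonnegative on the contingent cone to the graph of $S$ at $(S(u),u)$.

For finitely many constraints, Fukushima and Tseng [10] proposed an $\epsilon$-active set algorithm that seeks such a point under a uniform LICQ, without enumerating the branches of the feasible set. In [11] they observed that the limit may have more biactive constraints than the iterates reveal, so that only M-stationarity follows. They recovered B-stationarity through the identification technique of [9], at the price of an error bound that can fail at nonisolated stationary points. Later methods avoid this condition by using separable constraints [3, 15] or by searching among finitely many branches [14, 19].

These arguments do not apply to (2). There are infinitely many branches, and the change of variables $(y,u)\mapsto(y,Ly-u)$ that separates the constraints is unbounded. Optimality conditions for nonsmooth parabolic problems are given in [5, 18]. Algorithms have been studied mainly for elliptic problems. They include smoothing, which leads to C-stationarity [20], a descent method [12], and a trust-region method that reaches Clarke stationary points of discretized problems [6]. We know of no published method for (2) that combines B-stationary cluster points with a complexity bound.

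Under assumptions A1–A3 of Section 2, we show that $O(\epsilon^{-9/4})$ exact solves and $O(\epsilon^{-5/2})$ integrations produce a control $u$ with

$$
F(u+d)\ \ge\ F(u)-C\|d\|_{L^2}^{1+\alpha}-C\epsilon\qquad\forall d\in L^2(Z). \tag{3}
$$

Here $\alpha>0$ depends only on $N$, and $C$ does not depend on $\beta$. Unlike a bound on approximate multipliers, (3) passes to the limit and gives B-stationarity there. By Ekeland's principle, it also places $u$ near a point with a small Clarke subgradient. For general Lipschitz functions, even that weaker goal admits no dimension-free polynomial bound [16].

The main idea is that, on a small space-time cell, the response of the state to *any* bounded change of the control is close to its response to some *constant* change. The search over branches then splits into independent one-dimensional searches, one per cell.

Several ingredients have precedents. Solutions with constant right-hand side serve as correctors in homogenization [7]. Estimate (10) below is a crude form of the two-phase principle of [1]. The shifted grids follow [13], and separable subproblems are used for bound-constrained MPECs in [3, 15].

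The result is theoretical, since our $\alpha$ is very small. It does not cover control constraints, boundary control, or the general affine constraints of [10].

**2. Comparison with constant changes of the control.** We write $\|\cdot\|_q$ for the norm of $L^q(Z)$, $\|\cdot\|=\|\cdot\|_2$, and $\langle\cdot,\cdot\rangle$ for the inner product. Let $w^\pm=\max\{\pm w,0\}$, $D=N+2$, and $V=L^2(0,T;H^1(X))$. Let $W$ and $W^*$ consist of the functions in $H^1(0,T;L^2(X))\cap L^2(0,T;H^2(X))$ that vanish at $t=0$ and at $t=T$, respectively. With $L^*=-\partial_t-\Delta$, we have $\langle p,Lw\rangle=\langle L^*p,w\rangle$ for $p\in W^*$ and $w\in W$.

For $0\le c\in L^\infty(Z)$, let $G_cv\in W$ solve $(L+c)w=v$. Put $G=G_0$ and let $G^*$ be its adjoint. The maximum principle and the energy estimate show that $G_c$ preserves positivity and that, uniformly in $c$,

$$
|G_cv|\le G|v|\le T\|v\|_\infty,\qquad \|G_cv\|_\infty\le2\|Gv\|_\infty,\qquad \|G_cv\|_V\le C\|v\|_{V'}. \tag{4}
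$$

The middle bound follows from $G_cv=Gv-G_c(cGv)$ and $0\le G_cc\le1$.

Call $\beta:Z\times\mathbb R\to\mathbb R$ *regular* if it is measurable in $z=(t,x)$, nondecreasing and uniformly Lipschitz in $y$, and $\beta(\cdot,0)\in L^2(Z)$. Fix $y_0\in L^2(X)$ and a starting control $u^0$. We make the following assumptions.

**A1.** There are regular $\beta_l$ whose state maps satisfy $S_l(u)\to S(u)$ in $L^2(Z)$ for every $u\in L^2(Z)$.

**A2.** $\nabla f$ is Lipschitz on $L^2(Z)\times L^2(Z)$, and $\inf F>-\infty$.

**A3.** A constant $M$ is known such that $G^*|\nabla_yf(S(u),u)|\le M$ whenever $F(u)\le F(u^0)$.

Assumption A1 specifies what we mean by a solution in (1). It requires no rate of convergence, and the algorithm does not use the $\beta_l$. From now on, $C$ denotes constants that depend only on $N$, $T$, $M$, the Lipschitz constant of $\nabla f$, and an upper bound on $F(u^0)-\inf F$. The same holds for thresholds implied by "sufficiently large" and "sufficiently small."

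Fix $u$ with $F(u)\le F(u^0)$, and define

$$
\begin{gathered}
g=\nabla_yf(S(u),u),\qquad a=-\nabla_uf(S(u),u),\\
Y(d)=S(u+d)-S(u),\qquad \ell(d)=\langle g,Y(d)\rangle-\langle a,d\rangle .
\end{gathered}\tag{5}
$$

For a scalar $s$, we write $Y_s$ for the value of $Y$ at the constant function $s$. Since $\int_X(G^*|g|)(0,x)\,dx=\|g\|_1$, we have $\|g\|_1\le M$.

If $\beta$ is regular, then $Y(d)-Y(d')=G_c(d-d')$, where $c$ is a difference quotient of $\beta$. By (4) and a passage to the limit, $Y$ is order preserving under A1, it satisfies $|Y(d)-Y(d')|\le G|d-d'|$, and

$$
\begin{gathered}
|\langle g,Y(d)-Y(d')\rangle|\le M\|d-d'\|_1,\qquad \|Y(d)\|_\infty\le2\|Gd\|_\infty,\\
\|Y(d)-Y(d')\|_V\le C\|d-d'\|_{V'} .
\end{gathered}\tag{6}
$$

Together with A2, this gives

$$
|F(u+d)-F(u)-\ell(d)|\le C\|d\|^2. \tag{7}
$$

Our first lemma says that the difference of two states is locally either small or essentially of one sign. We regard functions on $X$ as periodic on $\mathbb R^N$. We extend $c$ and $v$ by zero outside $(0,T)$, and extend $w=G_cv$ by zero for $t<0$ and by the heat flow for $t>T$. For a fixed point $(t_0,x_0)$, let $Q_\rho=(t_0-\rho^2,t_0]\times B_\rho(x_0)$, and let $[\phi]_\rho$ be the average of $\phi$ over $Q_\rho$.

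We use three standard estimates for weak super- and subsolutions; see [17, Chap. VI] and [8, Sec. 2.3].

- (H1) If $\phi\ge0$ and $L\phi\ge0$ in $Q_{4\rho}$, then the average of $\phi$ over $Q_\rho-(4\rho^2,0)$ is at most $C\inf_{Q_\rho}\phi$.
- (H2) If $\phi\ge0$ and $L\phi\le2$ in $Q_{2\rho}$, then $\sup_{Q_\rho}\phi\le C([\phi]_{2\rho}+\rho^2)$.
- (H3) If $L\phi=0$ in $Q_R$, then $R|\nabla\phi|+R^2|\partial_t\phi|\le C[|\phi|]_R$ on $Q_{R/2}$.

The constants in these three estimates depend only on $N$.

LEMMA 2.1. *There is $\kappa_0\ge3$, depending only on $N$, such that the following holds for all sufficiently small $\theta>0$. Let $w=G_cv$ with $0\le c\in L^\infty(Z)$ and $|v|\le2$. Let $0<\rho\le\theta^{\kappa_0}$ and $R=\rho/\theta^2$. If $\sup_{Q_\rho}w\ge\theta$, then $w\ge-\theta$ on $Q_\rho$ and*

$$
\int_{Q_\rho}cw^-\ \le\ C\theta^{2D+1}\int_{Q_R}(c|w|+1). \tag{8}
$$

*Proof.* We have $|w|\le2T$, and Kato's inequality gives

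$$
Lw^\pm+cw^\pm\le2\cdot\mathbf 1_{\{\pm w>0\}}. \tag{9}
$$

Let $A^\pm(\sigma)=\sup_{Q_\sigma}w^\pm$. For each $\sigma$, one of $w^\pm$ vanishes on at least half of $Q_\sigma-(4\sigma^2,0)$. For that sign, apply (H1) to $A^\pm(4\sigma)-w^\pm+2(t-t_0+16\sigma^2)$. This yields
$$A^\pm(\sigma)\le\lambda A^\pm(4\sigma)+32\sigma^2,$$
with $\lambda\in[\frac12,1)$ depending only on $N$. Hence the product $P(\sigma)=(A^+(\sigma)+8\sigma^2)(A^-(\sigma)+8\sigma^2)$ satisfies $P(\sigma)\le\lambda P(4\sigma)$. Iterating, we find $\gamma\in(0,1]$, depending only on $N$, such that

$$
\min\{A^+(\sigma),A^-(\sigma)\}\le C\sigma^\gamma\qquad\forall\sigma\in(0,1]. \tag{10}
$$

Set $k_0=N(2D+9)$ and $\kappa_0=(k_0+5)/\gamma$. Since $A^+(2\rho)\ge\theta$ and $\theta$ is small, (10) gives $w^-\le C\theta^{k_0+5}$ on $Q_{2\rho}$. This proves the first assertion.

Next, test (9) with a cutoff function that equals 1 on $Q_\rho$ and vanishes near the bottom and sides of $Q_{2\rho}$. The term at the top has a favorable sign, so

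$$
\rho^2[cw^-]_\rho\le C\big[w^-+\rho^2\mathbf 1_{\{w<0\}}\big]_{2\rho}. \tag{11}
$$

Let $E=R^2[c|w|+1]_R$. Since $(\rho/R)^{D-2}=\theta^{2D-4}$, it suffices for (8) to bound the right side of (11) by $C\theta^5E$. If $E\ge\theta^{k_0}$, this follows from the bound on $w^-$ and from $\rho^2\le\theta^{k_0+5}$.

Suppose instead that $E<\theta^{k_0}$. In $Q_R$, write $w=\phi+\pi$, where $\pi$ is the convolution of $\mathbf 1_{Q_R}Lw$ with the heat kernel of $\mathbb R^N$. Then $L\phi=0$ in $Q_R$. Let $q=1+1/N$. The heat kernel has $L^q$-norm $CR^{1/q}$ on $(0,R^2)\times\mathbb R^N$, so Young's inequality gives $[|\pi|^q]_R\le CE^q$. Consequently,
$$
[|\pi|^q]_{2\rho}\le C\theta^{-2D}E^q,\qquad [|\pi|]_{2\rho}\le C\theta^2,\qquad [|\phi|]_R\le C .
$$

By (H3), the oscillation of $\phi$ on $Q_{2\rho}$ is at most $C\theta^2$. By (H2) applied to $w^+$,
$$
[\phi]_{2\rho}=[w^+]_{2\rho}-[w^-]_{2\rho}-[\pi]_{2\rho}\ge\theta/C-C\theta^2 .
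$$
Thus $\phi\ge\theta^2$ on $Q_{2\rho}$ for small $\theta$. At points of $Q_{2\rho}$ where $w<0$, we therefore have $|\pi|\ge\theta^2+w^-$, and so $w^-+1\le2\theta^{-4}|\pi|^q$. The right side of (11) is then at most $C\theta^{-2D-4}E^{1+1/N}\le C\theta^5E$. $\square$

We now construct the patches. Fix the integer $\kappa=\lceil5\kappa_0\rceil+1$. For an integer $n\ge2$, put

$$
\delta=n^{-\kappa},\qquad r=\delta^{4(D+5)},\qquad \Sigma=r^{5/4}\mathbb Z\cap[-r,r]. \tag{12}
$$

Fix a smooth nondecreasing function $\vartheta_0$ that equals 0 on $(-\infty,0]$ and 1 on $[1,\infty)$. Let $\vartheta(\xi)=\vartheta_0(n\xi)-\vartheta_0(n\xi-n)$. For each *shift* $\iota\in\{0,\dots,n-1\}$, the functions
$$
\chi_j(t,x)=\vartheta\Big(\frac t{\delta^2}-j_0-\frac\iota n\Big)\prod_{i=1}^N\vartheta\Big(\frac{x_i}\delta-j_i-\frac\iota n\Big),
$$
with integer indices and periodized in $x$, form a partition of unity. Let $J$ index those that do not vanish identically on $Z$. Then $|J|\le C\delta^{-D}$, the supports have bounded overlap, and
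$$|\nabla\chi_j|\le Cn/\delta,\qquad |\partial_t\chi_j|+|\Delta\chi_j|\le Cn^2/\delta^2.$$

Let $\Lambda_\iota$ be the set of points at which one of $t/\delta^2,x_1/\delta,\dots,x_N/\delta$ lies in $[\iota/n,(\iota+1)/n)+\mathbb Z$. Outside $\Lambda_\iota$, one $\chi_j$ equals 1 and the others vanish. Each point belongs to at most $N+1$ of the sets $\Lambda_\iota$.

For a scalar $s$ and a vector $\mathbf s=(s_j)_{j\in J}$, define

$$
\begin{gathered}
d_j(s)=s\chi_j+Y_sL\chi_j-2\nabla\chi_j\cdot\nabla Y_s,\qquad m_j(s)=\langle g,\chi_jY_s\rangle-\langle a,d_j(s)\rangle,\\
\hat y(\mathbf s)=\sum_j\chi_jY_{s_j},\qquad \hat d(\mathbf s)=\sum_jd_j(s_j),\qquad m(\mathbf s)=\sum_jm_j(s_j).
\end{gathered}\tag{13}
$$

We suppress the dependence on $\iota$. By (6), $\|d_j(s)-d_j(s')\|\le C\delta^{-4}|s-s'|$. Since $\delta^{-D-4}=\delta r^{-1/4}$ and $d_j(0)=0$, for $\mathbf s,\mathbf s'\in[-r,r]^J$ we have

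$$
\|\hat d(\mathbf s)-\hat d(\mathbf s')\|\le C\delta r^{-1/4}\max_j|s_j-s_j'|,\qquad \|\hat d(\mathbf s)\|\le C\delta r^{3/4}. \tag{14}
$$

To compare the separable function $m$ with $\ell$, we need the following splitting.

LEMMA 2.2. *Let $p\in W^*$ satisfy $\|p\|_\infty+\|L^*p\|_1\le1$, and let $0<\sigma\le1$. Then $p=p_1+p_2$, where $p_2\in W^*$ and*
$$
|p_1|+\sigma|\nabla p_1|+\sigma^2|\partial_tp_1|\le C,\qquad \sigma^{-2}\|p_2\|_1+\sigma^{-1}\|\nabla p_2\|_1+\|L^*p_2\|_1\le C .
$$

*Proof.* Extend $p$ by zero for $t>T$, and put $(P_sp)(t)=e^{s\Delta}p(t+s)$. Let $p_1=\int\omega(s)P_sp\,ds$, where $\omega$ is a smooth probability density supported in $[\sigma^2,2\sigma^2]$ with $\int|\omega'|\le C\sigma^{-2}$.

On both $L^1(X)$ and $L^\infty(X)$, the operators $e^{s\Delta}$, $\nabla e^{s\Delta}$, and $\Delta e^{s\Delta}$ have norms at most $1$, $Cs^{-1/2}$, and $Cs^{-1}$. The bounds on $p_1$ follow, because $\partial_tp_1=-\int(\omega'+\omega\Delta)P_sp\,ds$. The bounds on $p_2=p-p_1$ follow from
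$$p-P_sp=\int_0^sP_{s'}L^*p\,ds',\qquad L^*P_sp=P_sL^*p.\qquad\square$$

PROPOSITION 2.3. *Under A1–A3, the following hold for all sufficiently large $n$.*

(a) *There is a shift $\iota$ such that $\ell(\hat d(\mathbf s))\le m(\mathbf s)+Cr/n$ for all $\mathbf s\in\Sigma^J$.*

(b) *Suppose that some $p\in W^*$ satisfies*

$$
\|p\|_\infty+\|L^*p\|_1\le C_1,\qquad \|a-p\|\le C_1r^{1/4}. \tag{15}
$$

*Then, for every shift and every $d$ with $\|d\|_\infty\le r$,*
$$\min_{\mathbf s\in\Sigma^J}m(\mathbf s)\le\ell(d)+Cr/n,$$
*where $C$ depends also on $C_1$.*

*Proof.* We first assume that $\beta$ is regular. Of $g$ and $a$ we will use only the bound $G^*|g|\le M$ and, in (b), condition (15). Put $b(h)=\beta(\cdot,S(u)+h)-\beta(\cdot,S(u))$. Then $Y(d)$ is the unique solution in $W$ of $Lh+b(h)=d$, and the product rule gives

$$
\hat d(\mathbf s)=L\hat y(\mathbf s)+\sum_j\chi_jb(Y_{s_j}). \tag{16}
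$$

Let $\mu=b(Y_r)-b(Y_{-r})\ge0$. Integrating $L(Y_r-Y_{-r})+\mu=2r$ over $Z$ gives $\|\mu\|_1\le2rT$.

(a) By (16), $\hat y=Y(\hat d+e)$ with $e=b(\hat y)-\sum_j\chi_jb(Y_{s_j})$. The function $e$ vanishes outside $\Lambda_\iota$. Also $|e|\le\mu$, because $\hat y$ and all $Y_{s_j}$ lie between $Y_{-r}$ and $Y_r$. By (6),
$$
|\ell(\hat d)-m(\mathbf s)|=|\langle g,Y(\hat d)-Y(\hat d+e)\rangle|\le M\int_{\Lambda_\iota\cap Z}\mu .
$$
The right side does not depend on $\mathbf s$, and its average over the $n$ shifts is at most $2M(N+1)Tr/n$.

(b) Let $h=Y(d)$, so that $Y_{-r}\le h\le Y_r$. Set $\theta=n^{-5}$, $\rho=2N\delta$, and $R=\rho/\theta^2$. For large $n$ we have $\rho\le\theta^{\kappa_0}$. The support of $\chi_j$ lies in a cylinder $Q^j_\rho$. The enlarged cylinders $Q^j_R$ lie in the time interval $(-1,T+1)$ and cover each point at most $C\theta^{-2D}$ times. Extend $\mu$ by zero outside $Z$.

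We claim that for each $j$ there is $s_j\in[-r,r]$ such that $w_j=h-Y_{s_j}$ and $\zeta_j=b(h)-b(Y_{s_j})$ satisfy

$$
|w_j|\le\theta r\ \text{ on }Q^j_\rho,\qquad \Big|\int_Z\chi_j\zeta_j\Big|\le C\theta^{2D+1}\int_{Q^j_R}(\mu+r). \tag{17}
$$

For $|s|\le r$, the function $w=(h-Y_s)/r$ has the form required in Lemma 2.1, with $rcw=b(h)-b(Y_s)$ and $rc|w|\le\mu$. Its extension to all times is nonincreasing in $s$ and continuous in $s$ in the supremum norm. It is nonnegative for $s=-r$ and nonpositive for $s=r$. The function
$$I(s)=\int_Z\chi_j\big(b(h)-b(Y_s)\big)$$
is continuous and nonincreasing, with $I(-r)\ge0\ge I(r)$. Let $s_0$ be a zero of $I$.

If $|w|\le\theta$ on $Q^j_\rho$ at $s=s_0$, take $s_j=s_0$. If $\sup_{Q^j_\rho}w>\theta$ at $s_0$, choose $s_j>s_0$ at which this supremum equals $\theta$. At $s_j$, Lemma 2.1 gives $|w|\le\theta$ on $Q^j_\rho$. Moreover,
$$0\ge I(s_j)\ge-r\int_{Q^j_\rho}cw^-,$$
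so (8) gives the second part of (17). The remaining case is symmetric. This proves the claim.

Summing over $j$, we obtain

$$
\|h-\hat y\|_\infty\le\theta r,\qquad \sum_j\Big|\int_Z\chi_j\zeta_j\Big|\le C\theta r,\qquad \sum_j\int_Z\chi_j|\zeta_j|\le\|\mu\|_1\le Cr. \tag{18}
$$

By (16),
$$
\langle p,d-\hat d\rangle=\langle L^*p,h-\hat y\rangle+\sum_j\langle p,\chi_j\zeta_j\rangle .
$$
The first term is at most $C\theta r$ in absolute value. For the second, apply Lemma 2.2 to $p/C_1$ with $\sigma=n\delta$, and write $p=p_1+p_2$ accordingly. The function $p_1$ is bounded by $C$ and oscillates by at most $C/n$ on the support of each $\chi_j$. Hence (18) gives
$$
\sum_j|\langle p_1,\chi_j\zeta_j\rangle|\le C\theta r+Cr/n .
$$
For $p_2$, we use $\zeta_j=d-s_j-Lw_j$ and integrate by parts:
$$
\sum_j|\langle p_2,\chi_j\zeta_j\rangle|\le2r\|p_2\|_1+\theta r\sum_j\|L^*(\chi_jp_2)\|_1
\le Cr\sigma^2+C\theta r\Big(1+\frac{n\sigma}\delta\Big)^2\le \frac{Cr}n .
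$$
Thus $|\langle p,d-\hat d\rangle|\le Cr/n$. By (14) and (15), we also have $|\langle a-p,d-\hat d\rangle|\le C\delta r$. Therefore
$$
m(\mathbf s)-\ell(d)=\langle g,\hat y-h\rangle+\langle a,d-\hat d\rangle\le Cr/n .
$$
Finally, round each $s_j$ to a nearest point of $\Sigma$. Since $\|a\|\le C$ by (15), it follows from (14) that $m$ changes by at most $MTr^{5/4}+C\delta r\le Cr/n$. This proves (b) for regular $\beta$.

Now let $S$ satisfy A1. Keep $u,g,a,p$ fixed, apply what we have proved to each $S_l$, and mark the resulting objects with a superscript $l$. The constants do not depend on $l$. Along a subsequence, the shift in (a) is constant.

We have $Y^l(d)\to Y(d)$ in $L^2(Z)$ for each $d$, and
$$
d_j(s)=s\chi_j+Y_s(\partial_t\chi_j+\Delta\chi_j)-2\operatorname{div}(Y_s\nabla\chi_j).
$$
Hence $\hat d^{\,l}(\mathbf s)\to\hat d(\mathbf s)$ strongly in $V'$ and, by (14), weakly in $L^2(Z)$. By (6), $Y^l(\hat d^{\,l}(\mathbf s))\to Y(\hat d(\mathbf s))$ in $L^2(Z)$. So $m^l(\mathbf s)$, $\ell^l(d)$, and $\ell^l(\hat d^{\,l}(\mathbf s))$ converge to their counterparts for $S$. Since $\Sigma^J$ is finite, both inequalities pass to the limit. $\square$

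**3. The patching algorithm.** By Proposition 2.3, minimizing each $m_j$ separately gives, for some shift, a step that is nearly as good for $\ell$ as every step with $\|d\|_\infty\le r$. This requires (15), which we enforce by two further trial steps.

Let $\bar a=\max\{-M,\min\{a,M\}\}$ and $\tau=\sqrt r$. Solve the linear equations

$$
p+\tau L^*p=\bar a,\quad p\in W^*,\qquad\qquad q+\tau Lq=\operatorname{sign}(\bar a-p),\quad q\in W, \tag{19}
$$

and put $e_1=a-\bar a$ and $e_2=\tau Lq$. By the maximum principle, $|p|\le M$ and $|q|\le1$, so $|e_2|\le2$.

Let $r_i$ be the value of $r$ in (12) for $n=2^i$. Thus $r_i=2^{-Ki}$, where $K=4\kappa(D+5)$.

THE PATCHING ALGORITHM FOR MPEC (1).

*Step 0.* Set $u=u^0$ and $k=1$.

*Step 1.* Compute $g$ and $a$. For each $n=2,4,\dots,2^k$, with $r$ and $\Sigma$ given by (12), form the following trial steps.

- (a) The two steps $re_1$ and $re_2$.
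- (b) For each shift $\iota$, the step $\hat d(\mathbf s)$, where each $s_j$ minimizes $m_j$ over $\Sigma$. This requires the states $S(u+s)$ for $s\in\Sigma$.

*Step 2.* If some trial step $d$ satisfies $F(u+d)\le F(u)-r_k^2$, replace $u$ by $u+d$. Otherwise, output $u^k=u$ and increase $k$ by one. In either case, return to Step 1.

THEOREM 3.1. *Under assumptions A1–A3, the following hold for the outputs $\{u^k\}$ of the patching algorithm, with $\alpha=1/(2K+1)$.*

(a) *The output $u^k$ is reached after at most $Cr_k^{-9/4}$ exact evaluations of $S$, $f$, $\nabla f$ and solutions of (19), and at most $Cr_k^{-5/2}$ evaluations of the integrals $m_j(s)$. It satisfies*

$$
F(u^k+d)\ge F(u^k)-C\|d\|^{1+\alpha}-Cr_k\qquad\forall d\in L^2(Z). \tag{20}
$$

(b) *Every cluster point $\bar u$ of $\{u^k\}$ in the norm of $L^2(Z)$ satisfies $F(\bar u+d)\ge F(\bar u)-C\|d\|^{1+\alpha}$ for all $d\in L^2(Z)$, and is a B-stationary point of (1).*

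(c) *If $f(y,u)=f_0(y)+\frac\nu2\|u\|^2$ with $\nu>0$, then $\{u^k\}$ is relatively compact in $L^2(Z)$.*

*Proof.* (a) Until $u^k$ is output, each accepted step decreases $F$ by at least $r_k^2$. Hence Step 1 is executed at most $k+(F(u^0)-\inf F)r_k^{-2}$ times. For each $n$, we have $n+|\Sigma|\le Cr^{-1/4}$ and $n|J||\Sigma|\le Cr^{-1/2}$. Summing over $n=2,4,\dots,2^k$ gives the stated counts.

Now let $u=u^k$ and $n=2^i$ with $i_0\le i\le k$, where $i_0$ is a sufficiently large constant. Write $r=r_i\ge r_k$. Every trial step $d$ for this $n$ was rejected, so (7) gives

$$
\ell(d)\ge-r^2-C\|d\|^2. \tag{21}
$$

We first verify (15). Since $\langle a,e_1\rangle=\|e_1\|^2+M\|e_1\|_1$, (6) gives $\ell(re_1)\le-r\|e_1\|^2$. Then (21) yields $\|e_1\|^2\le2r$, because $r$ is small.

Next, $Ge_2=\tau q$, so $|Y(re_2)|\le2r\tau$ by (6). By (19),
$$\langle\bar a,q\rangle=\langle p,q+\tau Lq\rangle=\langle p,\operatorname{sign}(\bar a-p)\rangle,$$
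and hence $\langle\bar a,e_2\rangle=\|\bar a-p\|_1$. Therefore
$$
\ell(re_2)\le r\big(2M\tau-\|\bar a-p\|_1+C\|e_1\|\big).
$$
Now (21) gives $\|\bar a-p\|_1\le C\tau$, that is, $\|L^*p\|_1\le C$. Also,
$$\|a-p\|\le\|e_1\|+(2M\|\bar a-p\|_1)^{1/2}\le Cr^{1/4}.$$
Thus (15) holds with $C_1\le C$.

Take the shift from Proposition 2.3(a), and let $\mathbf s$ be the corresponding minimizer in Step 1. By (14) and (21), $\ell(\hat d(\mathbf s))\ge-Cr^{3/2}\ge-Cr/n$. Both parts of Proposition 2.3 then give

$$
\ell(d')\ge m(\mathbf s)-Cr/n\ge-Cr/n\qquad\text{whenever }\|d'\|_\infty\le r. \tag{22}
$$

For an arbitrary $d\in L^2(Z)$, let $d'$ be its truncation to $[-r,r]$. Then $\|d-d'\|_1\le\|d\|^2/r$. Using (6) and $a=\bar a+e_1$, we obtain
$$
|\ell(d)-\ell(d')|\le2M\|d-d'\|_1+\sqrt{2r}\,\|d\|\le C\|d\|^2/r+r^2 .
$$
Together with (7) and (22), this proves

$$
F(u^k+d)\ge F(u^k)-C\Big(2^{-i}r_i+\frac{\|d\|^2}{r_i}\Big)\qquad\forall d\in L^2(Z),\quad i_0\le i\le k. \tag{23}
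$$

Put $t_i=2^{-i/2}r_i$, so that $2^{-i}r_i=t_i^2/r_i=t_i^{1+\alpha}$. If $k<i_0$ or $\|d\|>t_{i_0}$, then (20) follows from $F(u^k)-\inf F\le C$. Otherwise, let $i$ be the largest index in $[i_0,k]$ with $\|d\|\le t_i$. The loss in (23) is then at most $Ct_i^{1+\alpha}$. If $i<k$, we have $t_i\le C\|d\|$. If $i=k$, we have $t_i^{1+\alpha}\le r_k$. This proves (20).

(b) Since $F$ is continuous, the inequality follows from (20) by passing to the limit. Let $(h,d)$ belong to the contingent cone to the graph of $S$ at $(S(\bar u),\bar u)$. Then there are $\sigma_l\downarrow0$ and $d_l\to d$ with $(S(\bar u+\sigma_ld_l)-S(\bar u))/\sigma_l\to h$. Consequently,
$$
\langle\nabla f(S(\bar u),\bar u),(h,d)\rangle=\lim_{l\to\infty}\frac{F(\bar u+\sigma_ld_l)-F(\bar u)}{\sigma_l}\ge0 .
$$

(c) Here $a=-\nu u^k$. By (15) with $n=2^k$, the distance from $-\nu u^k$ to the set
$$\mathcal P=\{p\in W^*:\|p\|_\infty+\|L^*p\|_1\le C\}$$
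tends to zero. For each $\sigma\in(0,1]$, Lemma 2.2 writes every $p\in\mathcal P$ as $p_1+p_2$. The functions $p_1$ are uniformly bounded and uniformly Lipschitz, while $\|p_2\|^2\le\|p_2\|_\infty\|p_2\|_1\le C\sigma^2$. By the Arzelà–Ascoli theorem, $\mathcal P$ is totally bounded in $L^2(Z)$. $\square$

Choosing the first $k$ with $r_k\le\epsilon$ gives (3). To read it as a first-order statement, let $\eta\in(0,1)$, $\varrho=\eta^{1/\alpha}$, and $\epsilon=\eta\varrho$. After a number of operations polynomial in $1/\eta$, no step of length at most $\varrho$ decreases $F$ by more than $C\eta\varrho$.

We now check the assumptions for a standard class of problems. Let $\varphi:X\times\mathbb R\to[0,\infty]$ be a normal convex integrand. Define
$$\Phi(y)=\int_X\Big(\tfrac12|\nabla y|^2+\varphi(x,y)\Big)\,dx$$
for $y\in H^1(X)$, with $\Phi=\infty$ elsewhere in $L^2(X)$, and suppose that $\Phi(y_0)<\infty$. Let $S(u)$ solve $y'+\partial\Phi(y)\ni u$, $y(0)=y_0$.

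The derivatives of the Moreau envelopes of $\varphi(x,\cdot)$ are regular, and the corresponding functionals increase to $\Phi$. Hence their resolvents converge [2, Chap. 3], and so do the solutions of the evolution equations, uniformly in time in $L^2(X)$ [4, Thm. 3.16]. Thus A1 holds. This class contains one-sided and two-sided obstacles, the friction term $\varphi=|y|$, and convex functions with a dense set of kinks. To impose Dirichlet conditions on a Lipschitz domain $\Omega$ compactly contained in the unit cube, take $\varphi(x,\cdot)$ to be the indicator function of $\{0\}$ for $x\notin\Omega$.

Let $N\le3$ and
$$f(y,u)=\tfrac12\|y-y_d\|^2+\tfrac\nu2\|u\|^2,\qquad y_d\in L^3(Z),\quad \nu>0.$$
Then A2 holds and the level sets of $F$ are bounded. We have $|S(u)|\le|S(0)|+G|u|$ and $S(0)\in L^\infty(0,T;H^1(X))\subset L^3(Z)$. By Young's inequality, $G$ maps $L^2$ boundedly into $L^3$, and $G^*$ maps $L^3$ boundedly into $L^\infty$. So A3 holds, and all three parts of Theorem 3.1 apply.

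The difficulty described in [11] does occur in this class. Take (2) with $\psi=0$, $y_0=0$, $y_d=1$, and $\nu=1$. At the constant control $u=-\sigma<0$, the derivative of $F$ in a bounded direction $d$ is $-\sigma\int_Zd$, which tends to zero with $\sigma$. At the limit $u=0$, every constraint is biactive, with multipliers $-1$ and $0$. This is the sign pattern of an M-stationary point. However, $S(s)=st$ for constants $s>0$, so
$$F(s)=F(0)-sT^2/2+O(s^2),$$
and $u=0$ is not B-stationary. By Theorem 3.1(b), the outputs of the patching algorithm cannot cluster there.
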